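# CODED FOURIER SAMPLING OF WORST-CASE SIGNALS: LEADING CONSTANTS AND A GAP TO THE SHANNON LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse Fourier transform approximates an arbitrary signal of length $n$ by $k$ terms, with $\ell_2$ error at most $C$ times the best possible. We bound the leading constant in its sample complexity from both sides. We consider randomized nonadaptive sampling of signals of norm at most one, with $C>1$ fixed and with an arbitrarily small fixed additive error and failure probability $\varepsilon$. Suppose that $k\to\infty$, that $n/k$ outgrows every power of $\log n$, and that $n/\varphi(n)$ is bounded, as it is for prime powers. We give a coded sampling system that takes $m\le(1+\varepsilon)k\log(n/k)/\max\{\log C,\,1-C^{-2}\}$ samples and decodes in time $O(m\log k)+\mathrm{polylog}(n)$. Nothing is assumed about the support or the tail of the signal. When $k$ divides $n$, we show that as $\varepsilon\to0$ no nonadaptive system can improve this rate by more than 0.61 bits per sample, and that the constant is asymptotically exact both as $C\to1$ and as $C\to\infty$. For such $k$, the Shannon rate $2\log C$ is unattainable at every $C$, and for large $C$ Fourier sampling needs nearly twice as many measurements as suffice for a complex Gaussian matrix.

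**Index Terms:** Compressed sensing, Coded sampling, Sparse Fourier transform, FFAST, Channel capacity

## 1. INTRODUCTION

In magnetic resonance imaging and other Fourier acquisition systems, samples cost acquisition time and decoding costs computation. Coded sampling reduces both. The FFAST algorithm [1] aliases the signal into buckets and decodes them in sublinear time, but the guarantee for its noisy version [2] needs a high signal-to-noise ratio (SNR). Ong, Heckel and Ramchandran [3] cover low SNR by giving the same samples to the LASSO, whose iterations take at least linear time. These guarantees assume a uniformly random support, which images do not have. We ask how many Fourier samples an *arbitrary* signal needs at a given SNR, and whether a sublinear-time decoder can work with that many.

The standard requirement for arbitrary signals is an error at most $C$ times that of the best $k$-term approximation. A decoder must then do better than output zero as soon as the energy ratio of the $k$ largest entries to the rest exceeds $C^2-1$. Thus $C^2-1$ plays the role of the SNR. A line of work [4, 5, 6] led to Kapralov's sublinear-time algorithm [7], which takes $O(k\log n)$ samples for fixed $C$ and polynomial dynamic range. Price and Woodruff [8] used Gaussian channel capacity to prove a lower bound of order $k\log(n/k)$. These results leave constant factors unspecified. Sharp constants are known in several regimes for unstructured matrices in Gaussian noise, where they are given by Shannon's capacity formula [9, 10]. For complex samples, that formula suggests a rate of $\log(1+\mathrm{SNR})=2\log C$ nats per sample.

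We show that this is not the rate of Fourier sampling. When $k$ divides $n$, the worst-case rate lies between $\log C$ and $\log C+0.42$, and it is asymptotic to $1-C^{-2}$ as $C\to1$. The achievability side is proved with a sublinear-time decoder. These statements hold under the growth conditions of Theorem 1 and allow an arbitrarily small constant additive error.

The main difficulty is additive structure. To avoid losing a constant factor, we decode many coefficients of a bucket jointly. Their locations may satisfy arbitrary integer relations, the tail may depend on their phases, and the samples may be far from Gaussian. Our main tool is an information inequality that holds in the presence of all such relations. It says that if the undecoded coefficients carry much energy, then some lattice of integer combinations of their locations carries much information per dimension. The decoder learns these combinations one at a time.

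Several ingredients are borrowed. Random spectral permutations come from [4, 5], and location by Chinese remaindering from [1, 11]. Concatenation with an exhaustively decoded inner code is due to Forney [12], and decoding several users per slot appears in [13]. Information conditions indexed by subgroups are familiar from group codes [14], and decoding by empirical mutual information is classical [15]. Our inequality uses the heat-flow method of Stam [16], in a radially isotropic position as in work on Brascamp–Lieb inequalities [17, 18]. Its simpler second part resembles the entropy proof of Chang's lemma [19]. The lower bound uses Dirac combs [20]. Signals localized in the sampling domain were used for a different nonadaptive lower bound in [21].

## 2. CODED SENSING SYSTEM

Write $e(u)=e^{2\pi\imath u}$ and $\mathbb T=\mathbb R/\mathbb Z$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The Fourier samples of $x\in\mathbb C^n$ are
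$$y(t)=\sum_{f\in\mathbb Z_n}x_f\,e(ft/n),\qquad t\in\mathbb Z_n .$$

As in FFAST, a stage reads delayed copies of one arithmetic progression. It has two parameters, $G$ and $B$, and we put $Q=GB$. Draw a uniform unit $\sigma$ and an independent uniform element $\beta$ of $\mathbb Z_n$. Passing to $y'(t)=y(\sigma t)e(\beta t/n)$ moves the coefficient $x_f$ to position $r_f=(\sigma f+\beta)\bmod n$.

For each *delay* $t$, read $y'(t),\dots,y'(t+Q-1)$, take their unitary DFT, and cut the result into $B$ *buckets* of length $G$. With $D(u)=Q^{-1}\sum_{l=0}^{Q-1}e(lu)$, bucket $b$ holds
$$U_b(t)=\sum_f\sqrt Q\,x_f\,h_{b,f}\,e(r_ft/n),\qquad h_{b,f}=\big(D(r_f/n-j/Q)\big)_{bG\le j<(b+1)G}.\tag{1}$$
Parseval's identity gives $\sum_b\|h_{b,f}\|^2=1$. We say that $f$ belongs to bucket $b(f)=\lfloor Br_f/n\rfloor$, and call $\ell_f=1-\|h_{b(f),f}\|^2$ its leakage. After $U_b$ is multiplied by a known character, the positions belonging to bucket $b$ lie in $[0,N)$, where $N=\lceil n/B\rceil$.

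The delays encode positions by their residues modulo small primes. For a prime $p\nmid n$, write $p\bar p=1+j_pn$ and set $\theta_p(r)=j_pr\bmod p$. This number determines $r\bmod p$. Since $\bar p/n=j_p/p+1/(pn)$,
$$e(a\bar pr/n)=e(a\theta_p(r)/p)+O(N/n)\qquad(0\le a<p,\ \ 0\le r<N).\tag{2}$$
Along the delays $\tau+a\bar p$, a bucket therefore looks like a signal of length $p$. We use primes of size $\mathrm{polylog}(n)$ and read $O(\log p)$ random values of $a$ for each.

## 3. MAIN RESULTS

Let $\mathrm{err}_k(x)$ be the distance from $x$ to the set of $k$-sparse vectors. A *$(C,\varepsilon)$-scheme with $m$ samples* consists of a random set of at most $m$ sample positions, drawn independently of $x$, and a decoder. For every fixed $x$ with $\|x\|\le1$, its output must satisfy
$$\|x-\hat x\|^2\le C^2\,\mathrm{err}_k(x)^2+\varepsilon\tag{3}$$
with probability at least $1-\varepsilon$. Noise that is independent of the sampling positions can be regarded as part of $x$. Running times count complex arithmetic, rounding, evaluations of $e(\cdot)$, and operations on $O(\log n)$-bit integers.

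With $I_0$ the modified Bessel function, define
$$\Psi_-(C)=\max\{\log C,\ 1-C^{-2}\},\qquad \Psi_+(C)=\sup_{\kappa\ge0}\Big(\kappa\sqrt{1-C^{-2}}-\log I_0(\kappa)\Big).$$

**Theorem 1.** *Fix $C>1$, $\varepsilon\in(0,1)$ and $K\ge1$. Suppose that $k\to\infty$, $\log(n/k)/\log\log n\to\infty$, and $n/\varphi(n)\le K$, where $\varphi$ is Euler's function. Then, for all large $n$, there is a $(C,\varepsilon)$-scheme with*
$$m\le(1+\varepsilon)\,\frac{k\log(n/k)}{\Psi_-(C)}$$
*samples and $k$-sparse output. It runs in time $O(m\log k)+(\log n)^{O(1)}$, with constants depending only on $C,\varepsilon,K$.*

The condition on $\varphi$ holds whenever $n$ has a bounded number of distinct prime factors.

**Theorem 2.** *Fix $C>1$ and $\varepsilon\in(0,1)$. Suppose that $k$ divides $n$ and $n/k\to\infty$. Every $(C,\varepsilon)$-scheme, whatever its running time and output sparsity, has*
$$m\ge(1-\varepsilon-o(1))\,\frac{k\log(n/k)}{\Psi_+\big(C/\sqrt{1-\varepsilon}\big)}.$$

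Under both sets of hypotheses, let $n\to\infty$ and then $\varepsilon\to0$. The best rate $k\log(n/k)/m$ is then confined to $[\Psi_-(C),\Psi_+(C)]$. The next statement shows that this interval is short and excludes Shannon's rate.

**Proposition 1.** *(a) For every $C>1$,*
$$\Psi_-(C)\le\Psi_+(C)<2\log C,\qquad \Psi_+(C)\le\log C+\tfrac12\log(2\pi/e).$$
*The last constant is below 0.42 nats, or 0.61 bits. Moreover, $\Psi_+/\Psi_-\to1$ as $C\to1$ and as $C\to\infty$.*

*(b) Fix $C>\sqrt e$ and let $n/k\to\infty$. With a complex Gaussian matrix in place of Fourier samples, $(1+o(1))k\log(n/k)/(2\log C-1)$ measurements suffice for (3).*

We do not determine the exact rate at a fixed $C$, and Theorem 2 does not cover prime $n$. Some constants in the running time come from compactness arguments, so we make no claim of practical speed.

Theorem 1 rests on the following inequality. Fix $\eta>0$. For a random vector $Y\in\mathbb C^G$ and orthonormal complex random variables $\chi_i$, put
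$$c_i=\mathbb E\,Y\bar\chi_i,\qquad M(F)=\eta I+\mathbb E\,YY^H-\sum_{i\in F}c_ic_i^H\ \succeq\ \eta I.\tag{4}$$
The *saturation* of a lattice in $\mathbb Z^s$ is the set of integer points in its real span. A *flat over $\Lambda$* is the saturation of a lattice generated by $\Lambda$ and some of the coordinate vectors $\mathbf e_i$. For $\Theta\in\mathbb T^s$ and a lattice $V$, write $\Theta_V=(h\cdot\Theta)_{h\in V}$.

**Proposition 2.** *Let $Y\in\mathbb C^G$ take finitely many values, and let $\Theta\in\mathbb T^s$ be such that the variables $\chi_i=e(\Theta_i)$ are orthonormal. Let $\Lambda\ne\mathbb Z^s$ be a saturated lattice with $\mathbb E\,e(h\cdot\Theta)=0$ for all $h\notin\Lambda$, and put $F'=\{i:\mathbf e_i\in\Lambda\}$. Suppose that every flat $V$ over $\Lambda$ satisfies*
$$I(Y;\Theta_V\mid\Theta_\Lambda)\le R\,\mathrm{rank}(V/\Lambda).$$
*Then*
$$\log\det M(F')-\log\det M([s])\le2R\,(s-|F'|),\tag{5}$$
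$$c_i^HM(F')^{-1}c_i\le R\qquad\text{for all } i\notin F'.\tag{6}$$

Inequality (5) yields the rate $\log C$, and (6) yields the rate $1-C^{-2}$.

## 4. PROOF OF PROPOSITION 2

We use Cauchy–Schwarz in the following form. If $c=\mathbb E\,WX$ for a random vector $W$ and a scalar $X$, and $M\succeq\mathbb E\,WW^H$ is positive definite, then
$$c^HM^{-1}c\le\mathbb E|X|^2.\tag{7}$$

Consider flats $V'\subsetneq V$, and let $r=\mathrm{rank}(V/V')$. Extending a basis of $V'$ to a basis of $V$ represents $\Theta_V$ as $(\psi,\omega)$, where $\psi=\Theta_{V'}$ and $\omega\in(\mathbb R/2\pi\mathbb Z)^r$. By the hypothesis on Fourier coefficients, $\omega$ is uniform and independent of $\psi$. Hence $I(Y;\Theta_V\mid\Theta_{V'})$ is the mean relative entropy, with respect to the uniform law, of the law of $\omega$ given $(Y,\psi)$.

Call $i$ *old* if $\mathbf e_i\in V'$, and *new* if $\mathbf e_i\in V\setminus V'$. For new $i$ we have $\chi_i=\zeta_i(\psi)e^{\imath v_i\cdot\omega}$, with $|\zeta_i|=1$ and $0\ne v_i\in\mathbb Z^r$.

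### 4.1. Proof of inequality (5)

We build a chain of flats $\Lambda=V_0\subsetneq\dots\subsetneq V_J=\mathbb Z^s$. Given $V_{j-1}$, choose $V_j$ to maximize
$$q_j=\frac{|\{i:\mathbf e_i\in V_j\setminus V_{j-1}\}|}{\mathrm{rank}(V_j/V_{j-1})},$$
and take it of least rank among the maximizers. Since $V_{j+1}$ was also a candidate at step $j$, we have $q_{j+1}\le q_j$.

Fix a step $V'=V_{j-1}$, $V=V_j$, $q=q_j$. There are $qr$ vectors $v_i$. By the choice of $V$, every nonzero proper subspace $E\subset\mathbb R^r$ contains fewer than $q\dim E$ of them. Under exactly this condition, the theorem on radially isotropic position ([22]; see also [17]) gives a positive definite matrix $\Gamma$ with
$$\sum_{i\text{ new}}\frac{v_iv_i^T}{a_i}=q\,\Gamma^{-1},\qquad a_i:=v_i^T\Gamma v_i.\tag{8}$$

Let $\omega_t$ be $\omega$ plus an independent centered Gaussian vector of covariance $2t\Gamma$. For new $i$, set
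$$\chi_i^t=\zeta_i(\psi)e^{\imath v_i\cdot\omega_t},\qquad c_i(t)=\mathbb E\,Y\overline{\chi_i^t}=e^{-a_it}c_i .$$
The pair $(\psi,\omega_t)$ has the law of $(\psi,\omega)$, so the old $\chi_i$ and the new $\chi_i^t$ are orthonormal. The residual
$$W_t=Y-\sum_{i\text{ old}}c_i\chi_i-\sum_{i\text{ new}}c_i(t)\chi_i^t$$
is orthogonal to all of them. The matrix $M_t=\eta I+\mathbb E\,W_tW_t^H$ moves from $M(\text{old}\cup\text{new})$ at $t=0$ to $M(\text{old})$ at $t=\infty$, and
$$\frac{d}{dt}\log\det M_t=2\sum_{i\text{ new}}a_i\,c_i(t)^HM_t^{-1}c_i(t).\tag{9}$$

For $t>0$, the conditional density of $\omega_t$ given $(Y,\psi)$ is smooth and positive. Let $g_t$ be the gradient of its logarithm, evaluated at $\omega_t$. De Bruijn's identity gives
$$-\frac{d}{dt}I(Y;\omega_t\mid\psi)=\mathbb E\,g_t^T\Gamma g_t.\tag{10}$$
Regard $W_t\overline{\chi_i^t}$ as a function of $(Y,\psi,\omega_t)$ and integrate by parts on the torus in a direction $z\in\mathbb R^r$. This gives
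$$\mathbb E\big[(z\cdot g_t)W_t\overline{\chi_i^t}\big]=-\mathbb E\big[(\partial_zW_t)\overline{\chi_i^t}\big]+\imath(z\cdot v_i)\,\mathbb E\big[W_t\overline{\chi_i^t}\big]=\imath(z\cdot v_i)\,c_i(t).$$
The last step uses only orthogonality, so relations among the $v_i$ do not affect it.

Take $z=z_i=\Gamma v_i/\sqrt{a_i}$. Then (7) gives $a_i\,c_i(t)^HM_t^{-1}c_i(t)\le\mathbb E(z_i\cdot g_t)^2$. By (8), $\sum_iz_iz_i^T=q\Gamma$. So the right side of (9) is at most $2q$ times that of (10). Integrating over $t>0$ and using data processing, we obtain
$$\log\det M(\text{old})-\log\det M(\text{old}\cup\text{new})\le2q_j\,I(Y;\Theta_{V_j}\mid\Theta_{V_{j-1}}).$$

Now put $\mathcal I_j=I(Y;\Theta_{V_j}\mid\Theta_\Lambda)$ and $q_{J+1}=0$, and sum over $j$. By the chain rule, the left side of (5) is at most
$$2\sum_jq_j(\mathcal I_j-\mathcal I_{j-1})=2\sum_j(q_j-q_{j+1})\mathcal I_j\le2R\sum_j(q_j-q_{j+1})\,\mathrm{rank}(V_j/\Lambda).$$
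The last sum equals $\sum_jq_j\,\mathrm{rank}(V_j/V_{j-1})=s-|F'|$.

### 4.2. Proof of inequality (6)

Take $V'=\Lambda$, and let $V$ be the flat generated by $\mathbf e_i$, so that $r=1$. Put $X=\mathbb E[\bar\chi_i\mid Y,\psi]$. Use the variational formula for relative entropy and the bound $I_0(\kappa)\le e^{\kappa^2/4}$. The conditional law of $\omega$ then has relative entropy at least $\sup_\kappa(\kappa|X|-\kappa^2/4)=|X|^2$. Thus $\mathbb E|X|^2\le R$.

The vector $W=Y-\sum_{j\in F'}c_j\chi_j$ is a function of $(Y,\psi)$, so $c_i=\mathbb E\,W\bar\chi_i=\mathbb E\,WX$. Now apply (7). □

## 5. PROOF OF THEOREM 1

For a function on a cyclic group, we interpret (4) by taking a uniform argument and letting the $\chi_i$ be characters. A set $F$ of frequencies is *$R$-decodable* if every $F'\subsetneq F$ satisfies at least one of
$$\log\det M(F')-\log\det M(F)\ge2R\,|F\setminus F'|,\qquad\max_{i\in F\setminus F'}c_i^HM(F')^{-1}c_i\ge R.\tag{11}$$
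The following proposition, proved in Section 6, decodes one bucket.

**Proposition 3.** *Let $N=o(n)$ and $\log N/\log\log n\to\infty$.*

*(a) Fix $G,s,A,\eta,R,\gamma>0$. There are a random set of at most $(1+\gamma)R^{-1}\log N$ delays and a decoder that outputs $O(1)$ integers, with the following property. Let $U:\mathbb Z_n\to\mathbb C^G$ satisfy $\mathbb E\|U\|^2\le A$, and let $F\subset[0,N)$ be $R$-decodable with $|F|\le s$. Given the values of $U$ at the delays, the output contains $F$ with probability $1-o(1)$, uniformly in $U$ and $F$.*

*(b) Suppose instead that $U$ takes values in the 100th roots of unity. Then $O(\log N)$ delays, with an absolute constant, give a list of size $O(1)$ that contains any fixed $r\in[0,N)$ with $|\hat U(r)|\ge1/2$, with probability $1-o(1)$.*

*Both decoders take time $O(\log N)$, after $(\log n)^{O(1)}$ preprocessing that does not depend on $U$.*

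Write $\Psi=\Psi_-(C)$, let $S$ index $k$ largest entries of $x$, and set $\eta=\varepsilon/(4C^2)$. We choose further constants in the order $\gamma_0$ (small), $L$ (large), $\gamma$ (small), $G$ (large), $\lambda$ (large). The scheme has three independent stages. The first locates very large coefficients, the second locates the bulk, and the third estimates values.

### 5.1. Properties of a stage

For weights $w_f\ge0$, let $A_b(w)=Q\sum_fw_fh_{b,f}h_{b,f}^H$.

**Lemma 1.** *If $2Q\le n$, then for all fixed $w$, $b$, $f$ and $0\neq\Delta\in\mathbb Z_n$:*

- *(a)* $\mathbb E\big\|A_b(w)-\|w\|_1I\big\|_F^2\le2KG^2Q\|w\|_2^2$;
- *(b)* $\mathbb E\max_{|u|\le1/Q}|D(\sigma\Delta/n+u)|^2=O(K/Q)$;
- *(c)* $\mathbb E\,\ell_f=O(G^{-1/2})$.

*Proof.* If $\gcd(u,n)=d$, then $u\sigma$ is uniform on the $\varphi(n/d)\ge n/(Kd)$ residues whose gcd with $n$ is $d$.

For (a), let $\tilde w(t)=\sum_fw_fe(ft/n)$. Each entry of $A_b(w)-\|w\|_1I$ has the form $\sum_{0<|u|<Q}d_u\,e(u\beta/n)\,\tilde w(u\sigma)$ with $|d_u|\le1$. Averaging over $\beta$ bounds its second moment by $2\sum_{0<u<Q}\mathbb E|\tilde w(u\sigma)|^2$. At most $Q/d$ of these $u$ have gcd $d$ with $n$, so $\sum_{0<u<Q}\mathbb P(u\sigma=t)\le KQ/n$ for each $t$. Parseval's identity now gives (a).

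Counting nonzero multiples of $\gcd(\Delta,n)$ in the same way gives $\mathbb P(\mathrm{dist}(\sigma\Delta/n,\mathbb Z)\le v)\le2Kv$. Together with $|D(u)|\le\min\{1,(2Q\,\mathrm{dist}(u,\mathbb Z))^{-1}\}$, this proves (b).

The same bound on $D$ gives $\ell_f=O(G^{-1/2})$ unless $r_f/n$ is within $\sqrt G/Q$ of a bucket boundary. That event has probability $O(G^{-1/2})$, which proves (c). □

### 5.2. Very large coefficients

Call $f$ *large* if $|x_f|^2>L/k$. There are at most $k/L$ such $f$. Use a stage with $G=1$ and $Q=\lceil\gamma_0k\rceil$. Demodulate each output $U_j$ so that the positions nearest to $jn/Q$ lie in $[0,N)$, with $N=\lceil n/Q\rceil+1$. Round its phase to a 100th root of unity, and apply Proposition 3(b).

Fix $f$, and let $j/Q$ be nearest to $r_f/n$ modulo one. In $U_j/\sqrt Q$, the term belonging to $f$ has modulus at least $|x_f|/2$. By Lemma 1(b), the remaining terms have expected energy $O(K/Q)$. Their $L^2$ norm is therefore at most $|x_f|/10$, except with probability $O(K/(Q|x_f|^2))$.

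When that bound holds, the inequality $\big|u/|u|-z/|z|\big|\le2|u-z|/|z|$ shows that the rounded phase has a Fourier coefficient of modulus at least $1-0.4-\pi/100>1/2$ at the position of $f$. So the expected energy of the large coefficients that are missed is $O(K/(\gamma_0L))+o(1)$.

The stage uses $O(\gamma_0k\log(n/k))$ samples. Choose $\gamma_0$ to make this at most $\varepsilon k\log(n/k)/(4\Psi)$. Then choose $L$ so that the missed energy is at most $\varepsilon/4$ with probability at least $1-\varepsilon/4$.

### 5.3. The main stage

Take $B=\lceil k/\lambda\rceil$ and
$$R=(1-\varepsilon/4)\Psi G/\lambda\ \le\ (1-\varepsilon/4)\Psi Q/k.$$
Apply Proposition 3(a) to every bucket, with common delays, $s=\lceil\lambda/\gamma\rceil$ and $A=G/\gamma$. For small $\gamma$ and large $n$, the number of samples is at most
$$(1+\gamma)\,Q\,R^{-1}\log N\le(1+\varepsilon/2)\,k\log(n/k)/\Psi .$$

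In each of the two cases below we specify a family of $O(1/\gamma)$ weight vectors. It depends only on $x$, contains $\mathbf 1_S/k$, and has $\|w\|_2^2=O(1/k)$ for each member. A bucket is *good* if it has at most $s$ members of $S$, satisfies $\mathbb E_t\|U_b(t)\|^2\le A$, and satisfies
$$\big\|A_b(w)-\|w\|_1I\big\|\le\gamma\qquad\text{for all }w\text{ in the family.}\tag{12}$$

Each of the first two conditions fails for at most $\gamma B$ buckets. Take $G$ and then $\lambda$ large. By Lemma 1 and Markov's inequality, with probability at least $1-2\gamma$ there are at most $3\gamma B$ bad buckets and
$$\sum_f\big(|x_f|^2+\mathbf 1_S(f)/k\big)\,\ell_f\le\gamma.\tag{13}$$
We work on this event. Taking traces in (12) gives $\sum_{f\in S}\sum_{b\text{ good}}\|h_{b,f}\|^2\ge(1-4\gamma)k$. By (13), at most $5\gamma k$ members of $S$ belong to bad buckets.

We now choose a decodable set $F_b$ in each good bucket, identifying $f$ with its position. Write
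$$c_{b,f}=\sqrt Q\,x_fh_{b,f},\qquad M_b(F)=\eta I+\sum_{f\notin F}c_{b,f}c_{b,f}^H.$$

**Case 1: $\Psi=1-C^{-2}$.** The only weight vector is $\mathbf 1_S/k$. Starting from the empty set, add a member $f\in S$ of bucket $b$ to $F_b$ whenever $c_{b,f}^HM_b(F_b)^{-1}c_{b,f}\ge R$. The resulting set is decodable: for $F'\subsetneq F_b$, the earliest added element outside $F'$ satisfies the second condition in (11).

Let $T$ consist of the members of $S$ in good buckets that were not added. For $f\in T$ and $b=b(f)$, Cauchy–Schwarz gives
$$Q|x_f|^2\|h_{b,f}\|^4\le R\,h_{b,f}^HM_b(F_b)h_{b,f}.$$
By (12), $R\sum_{f\in S}h_{b,f}h_{b,f}^H\preceq\Psi I$. Summing over $T$ and using (13) on both sides,
$$\|x_T\|^2-2\gamma\le\frac\Psi Q\sum_{b\text{ good}}\mathrm{tr}\,M_b(F_b)\le\Psi\big(\eta+\mathrm{err}_k(x)^2+\|x_T\|^2+\gamma\big).$$
Since $1-\Psi=C^{-2}$, this yields
$$\mathrm{err}_k(x)^2+\|x_T\|^2\le C^2\big(\mathrm{err}_k(x)^2+\eta+3\gamma\big).\tag{14}$$

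**Case 2: $\Psi=\log C$.** Choose $S_1\subset S$ to minimize $\log(\eta+\|x_{S_1^c}\|^2)+2\Psi|S_1|/k$, and put $\nu=\eta+\|x_{S_1^c}\|^2$. Comparing $S_1$ with $S$ and with its own subsets gives
$$\nu\le C^2\big(\mathrm{err}_k(x)^2+\eta\big),\qquad 2\Psi|E|/k\le\log\big(1+\|x_E\|^2/\nu\big)\quad(E\subset S_1).\tag{15}$$
Comparing with $S_1\cup\{f\}$ gives $|x_f|^2\le2\Psi\nu/k$ for $f\in S\setminus S_1$. Also $|x_f|^2\le1/k$ outside $S$. We may therefore put the weights $|x_f|^2\mathbf 1_{S_1^c}(f)$ in the family.

For $z\in[0,1]$, define
$$w^z_f=\mathbf 1_{S_1}(f)\,\big(2\Psi/k-z|x_f|^2/\nu\big)_+ .$$
Applying (15) to the support of $w^z$ gives, for $z>0$,
$$\|w^z\|_1\le\sup_{u\ge0}\big(\log(1+u)-zu\big)=z-1-\log z.$$
The weights decrease continuously in $z$, and $\|w^0\|_1\le2\Psi$. Add to the family $O(1/\gamma)$ of the vectors $w^z$, starting at $z=0$ and spaced so that $\|w^z\|_1$ drops by at most $\gamma$ between them. By monotonicity, every good bucket satisfies
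$$A_b(w^z)\preceq(z-1-\log z+2\gamma)\,I\qquad(0<z\le1).\tag{16}$$

Let $S_b$ be the members of $S_1$ in a good bucket $b$. Choose $F_b\subset S_b$ to minimize $\log\det M_b(F_b)+2R|F_b|$. Comparison with its subsets shows that $F_b$ is decodable. Put $T_b=S_b\setminus F_b$ and $\Sigma_b=\sum_{f\in T_b}c_{b,f}c_{b,f}^H$. Comparison with $S_b$ gives
$$\log\det\big(M_b(S_b)+\Sigma_b\big)-\log\det M_b(S_b)\le2R|T_b|.$$

By (12), $M_b(S_b)\succeq(\nu-\gamma)I$ and $\mathrm{tr}\,M_b(S_b)\le G(\nu+\gamma)+Q\delta_b$, where $\delta_b=\sum_{f:\,b(f)\ne b}|x_f|^2\|h_{b,f}\|^2$. By (13), $\sum_b\delta_b\le\gamma$. Using $\nu\ge\eta\ge2\gamma$ and $\log\det X\le\mathrm{tr}(X-I)$, we get
$$\log\det(I+\Sigma_b/\nu)\le2R|T_b|+O\big((G\gamma+Q\delta_b)/\eta\big).\tag{17}$$

For a bound in the other direction, let $v$ be a unit eigenvector of $I+\Sigma_b/\nu$ with eigenvalue $1/z$. Then
$$1-z=zQ\nu^{-1}\sum_{f\in T_b}|x_f|^2\,|v^Hh_{b,f}|^2 .$$
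The definition of $w^z$ and (16) now imply
$$\frac{2\Psi Q}{k}\sum_{f\in T_b}|v^Hh_{b,f}|^2\le1-z+v^HA_b(w^z)v\le-\log z+2\gamma.$$
Sum over an orthonormal eigenbasis, apply (17), and sum over good buckets. With $T=\bigcup_bT_b$, (13) gives
$$\frac{2\Psi Q}{k}\big(|T|-\gamma k\big)\le2R|T|+O(Q\gamma/\eta).$$
Since $R\le(1-\varepsilon/4)\Psi Q/k$, it follows that $|T|=O(\gamma k)$, with a constant depending only on $C$ and $\varepsilon$.

**Both cases.** By Proposition 3(a), with probability $1-o(1)$ the decoders miss only $o(k)$ members of $\bigcup_bF_b$. Let $\mathcal L$ be the union of the lists from the first two stages, mapped back to the original indices. It has size $O(k)$.

A coefficient that is not large has energy at most $L/k$. So (14) in Case 1, or (15) and $|T|=O(\gamma k)$ in Case 2, together with Section 5.2, gives
$$\|x-x_{\mathcal L\cap S}\|^2\le C^2\,\mathrm{err}_k(x)^2+\varepsilon/2+O(L\gamma).\tag{18}$$
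Choose $\gamma$ so that the last term is at most $\varepsilon/4$ and $2\gamma\le\varepsilon/4$.

### 5.4. Estimation and running time

Take a large constant integer $L'$, set $Q=L'k$, and draw a new unit $\sigma$ and a uniform $\tau\in\mathbb Z_n$. For $f\in\mathcal L$, let $\xi_f$ be the multiple of $1/(L'Q)$ nearest to $\sigma f/n$, and put
$$\tilde x_f=e(-f\tau/n)\,Q^{-1}\sum_{l<Q}y(\tau+\sigma l)\,e(-l\xi_f).$$
One zero-padded FFT computes these values from $O(k)$ samples. Averaging over $\tau$ and applying Lemma 1(b) gives
$$\mathbb E\|\tilde x-x_{\mathcal L}\|^2=O\big(L'^{-2}+K|\mathcal L|/(L'k)\big).$$
For large $L'$, the error $\delta=\|\tilde x-x_{\mathcal L}\|$ is at most $\varepsilon/32$ with probability at least $1-\varepsilon/4$.

Let $\hat x$ keep the $k$ largest entries of $\tilde x$. Then $\|x_{\mathcal L}-\hat x\|\le\|x_{\mathcal L\setminus S}\|+2\delta$. Hence $\|x-\hat x\|^2$ exceeds the left side of (18) by at most $8\delta\le\varepsilon/4$. This proves (3), with total failure probability at most $3\varepsilon/4+o(1)$.

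The three sample counts add up to at most the claimed bound. The FFTs cost $O(m\log k)$. The bucket decoders cost $O(m)$ in total and share their preprocessing. □

## 6. PROOF OF PROPOSITION 3

### 6.1. Decoding modulo a small prime

Let $a$ be uniform in $\mathbb Z_p$, and let $[\cdot]_H$ round each coordinate of a point of a torus down to a multiple of $1/H$. In this subsection $p$ is a large prime, and constants do not depend on $p$.

**Lemma 2.** *Fix a finite set $\mathcal Z$, integers $r,H$, and rates $0<R_0<R_1$. There are $H',c>0$ with the following property. From $d=\lceil R_0^{-1}\log p\rceil$ independent uniform samples of $Z:\mathbb Z_p\to\mathcal Z$, one can compute in time $p^{O(1)}$ a list of $O(1)$ residues. For any fixed $\vartheta\in\mathbb Z_p^r$ with $I(Z(a);[a\vartheta/p]_H)\ge rR_1$, with probability $1-O(p^{-c})$ the list contains $h\cdot\vartheta$ for some $h\in\mathbb Z^r$ with $0<\|h\|_\infty\le H'$.*

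*Proof.* Fix $R_0<R'<R''<R_1$. Accept a tuple in $\mathbb Z_p^r$ if its empirical mutual information is at least $rR''$. By Hoeffding's inequality and continuity, $\vartheta$ is accepted with probability $1-O(p^{-c})$.

Call the residues $h\cdot\vartheta'$, for $0<\|h\|_\infty\le H'$, the *short combinations* of a tuple $\vartheta'$. Define
$$\mathcal N=\Big\{u\in\mathbb Z_p:\ \max_z\big|\mathbb E\,\mathbf 1_{Z(a)=z}\,e(au/p)\big|\ge\delta\Big\}.$$
Parseval's identity gives $|\mathcal N|\le\delta^{-2}$.

Suppose that no short combination of $\vartheta'$ lies in $\mathcal N$. If $H'$ is large and $\delta$ is small, Weyl's criterion makes the joint law $\pi$ of $(Z(a),[a\vartheta'/p]_H)$ as close as we wish to a product law. The relative entropy of a law $\pi'$ with respect to any product law is at least the mutual information of $\pi'$. By lower semicontinuity and compactness, we can thus arrange that $\mathrm{KL}(\pi'\|\pi)\ge rR'$ whenever $\pi'$ has mutual information at least $rR''$.

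The method of types [15] bounds the probability of accepting $\vartheta'$ by $(d+1)^{O(1)}e^{-drR'}$. Take a union bound over the $p^r$ tuples. With probability $1-O(p^{-c})$, every accepted tuple has a short combination in $\mathcal N$.

Now start with an empty list. While some accepted tuple has no short combination in the list, add all its short combinations, for at most $\lceil\delta^{-2}\rceil$ rounds. On the event above, each round adds a new element of $\mathcal N$. So at the end every accepted tuple has a short combination in the list. □

**Lemma 3.** *Fix a finite set $\mathcal Y\subset\mathbb C^G$, an integer $s$, $\eta>0$, and rates $0<R_0<R_2$. From $\lceil R_0^{-1}\log p\rceil$ independent uniform samples of $Y:\mathbb Z_p\to\mathcal Y$, one can compute in time $p^{O(1)}$ a list of $O(1)$ residues. It contains any fixed $R_2$-decodable set of size at most $s$ with probability $1-O(p^{-c})$, for some $c>0$.*

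*Proof.* By trying every size, we may assume that the set has size $s$. List it as $\theta\in\mathbb Z_p^s$, and fix $R_1\in(R_0,R_2)$. For each saturated $\Lambda\ne\mathbb Z^s$, fix a basis. For each flat $V$ over $\Lambda$, fix vectors that complete it to a basis of $V$. Let $\theta_\Lambda$ and $\theta_{V/\Lambda}$ collect the inner products of $\theta$ with these two groups of vectors.

We claim that there is $H=H(\Lambda)$, independent of $p$, $Y$ and $\theta$, for which one of the following holds:

1. $h\cdot\theta=0$ in $\mathbb Z_p$ for some $h\notin\Lambda$ with $\|h\|_\infty\le H$;
2. some flat $V\ne\Lambda$ satisfies
$$I\big(Y(a),[a\theta_\Lambda/p]_H\,;\,[a\theta_{V/\Lambda}/p]_H\big)\ge R_1\,\mathrm{rank}(V/\Lambda).$$

Otherwise take counterexamples with $H\to\infty$. Along a subsequence, $(Y(a),a\theta/p)$ converges in law to some $(Y,\Theta)$ on the compact space $\mathcal Y\times\mathbb T^s$. The variables $e(\Theta_i)$ are orthonormal, and (11) passes to the limit with rate $R_2$.

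Since alternative 1 fails, $\mathbb E\,e(h\cdot\Theta)=0$ for all $h\notin\Lambda$. Since alternative 2 fails and mutual information is weakly lower semicontinuous, $I(Y;\Theta_V\mid\Theta_\Lambda)\le R_1\,\mathrm{rank}(V/\Lambda)$ for every flat. Proposition 2 now contradicts (11) for $F'=\{i:\mathbf e_i\in\Lambda\}$. This proves the claim.

The decoder explores a tree. A node is a saturated lattice $\Lambda$ with a homomorphism $\alpha:\Lambda\to\mathbb Z_p$. It is *correct* if $\alpha(h)=h\cdot\theta$ on $\Lambda$. The root has $\Lambda=0$, and the leaves have $\Lambda=\mathbb Z^s$.

At an internal node, let $\alpha_\Lambda$ be the values of $\alpha$ on the fixed basis. Run Lemma 2 for each $r\le s$ on $Z(a)=(Y(a),[a\alpha_\Lambda/p]_H)$, always using the same samples. Create a child for each pair $(h,u)$ of either of two kinds:

- $h\notin\Lambda$, $\|h\|_\infty\le H$, and $u=0$;
- $h$ is a nonzero combination, with coefficients at most $H'$ in modulus, of the completing vectors of some flat, and $u$ is in one of the lists.

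The child's lattice is the saturation of $\Lambda+\mathbb Zh$, and its homomorphism extends $\alpha$ by $h\mapsto u$. This extension exists and is unique for large $p$, because the index of $\Lambda+\mathbb Zh$ in its saturation is bounded.

The tree has depth $s$ and bounded size, and its lattices come from a fixed finite family. For fixed $\theta$ there are therefore only $O(1)$ possible correct nodes, and they do not depend on the samples. A union bound makes Lemma 2 succeed at all of them. By the claim, each correct internal node then has a correct child, so some leaf is correct. Output the values $\alpha(\mathbf e_i)$ at all leaves. □

### 6.2. Restricting a bucket to a small prime

Let $P\ge(\log n)^{10}$ be a fixed power of $\log n$. Draw $p$ uniformly from the primes in $[P,2P]$ that do not divide $n$, and put $g_p(r)=p^{-1}\sum_{a<p}e(a\bar pr/n)$. We claim that
$$\mathbb E_p|g_p(r)|^2=O(P^{-1/2})\qquad(0<r<n).\tag{19}$$

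Let $z\equiv\bar pr\pmod n$ with $|z|\le n/2$. Then $|g_p(r)|\le n/(2p|z|)$, which suffices if $|z|>P^{1/4}n/p$. Otherwise $pz=r+ln$ for some $|l|\le P^{1/4}+1$. These nonzero integers $r+ln$ have $O(P^{1/4}\log n)$ prime factors in total, whereas there are $\Omega(P/\log P)$ choices of $p$. This proves (19).

Let $\tau$ be uniform in $\mathbb Z_n$. By (19) and Parseval's identity, every bounded function $X$ on $\mathbb Z_n$ satisfies
$$\mathbb E_{p,\tau}\Big|p^{-1}\sum_{a<p}X(\tau+a\bar p)-\mathbb EX\Big|^2=O\big((\log n)^{-5}\big).\tag{20}$$

Now let $U$ and $F$ be as in Proposition 3(a), and write $c_r=\hat U(r)$. Fix a small $\delta>0$. Define $Y(t)=0$ if $\|U(t)\|>1/\delta$. Otherwise let $Y(t)$ be a point of a fixed finite net within distance $\delta$ of $U(t)$. Then
$$\mathbb E\|Y-U\|\le(1+A)\delta,\qquad\mathbb E\,YY^H\preceq\mathbb E\,UU^H+O(\delta)I.$$

Put $Y_p(a)=Y(\tau+a\bar p)$ for $0\le a<p$. By (2), (20) and Chebyshev's inequality, with probability $1-O((\log n)^{-5})$,
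$$\hat Y_p(\theta_p(r))=e(r\tau/n)\,c_r+O(\delta)\quad(r\in F),\qquad\mathbb E\,Y_pY_p^H\preceq\mathbb E\,UU^H+O(\delta)I.$$
With the same order of probability the residues $\theta_p(r)$, $r\in F$, are distinct, since each difference has $O(\log n)$ prime factors.

Thus the matrices $c_rc_r^H$ change by $O(\delta)$, and each matrix (4) for $Y_p$ is at most the one for $U$ plus $O(\delta)I$. For $\Sigma\succeq0$, both $\log\det(M+\Sigma)-\log\det M$ and $c^HM^{-1}c$ are decreasing in $M$. They are also uniformly continuous on bounded sets with $M\succeq\eta I$. Hence, for any fixed $R_2<R$, a small enough $\delta$ makes $\theta_p(F)$ an $R_2$-decodable set for $Y_p$.

Finally, (11) with $F'=F\setminus\{r\}$ gives $\|c_r\|^2\ge\eta R$. So we may also assume that $\|\hat Y(r)\|^2\ge\eta R/2$ for all $r\in F$.

### 6.3. Joining the residues

**Lemma 4.** *Fix a finite set $\mathcal Y\subset\mathbb C^G$ and $\mu>0$. Let $Y:\mathbb Z_n\to\mathcal Y$ and $r\in[0,N)$ satisfy $\|\hat Y(r)\|^2\ge\mu$. Suppose we are given at most $\log n$ distinct primes $p\nmid n$ with product at least $N$, and for each of them a list of at most $L_0$ residues containing $\theta_p(r)$. Then $O(\log L_0+\log\log n)$ further nonadaptive delays per prime yield $O(1)$ integers that include $r$ with probability $1-o(1)$. The constants depend only on $\mathcal Y$ and $\mu$.*

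*Proof.* Draw one more prime $p_0$ as in Section 6.2, with $P=(\log n)^{10}$. Its residues serve as labels. Define
$$k_p(r',\theta)=\Big|p^{-1}\sum_{a<p}e(a\bar pr'/n-a\theta/p)\Big|^2,\qquad\Phi_p(\theta,\theta_0)=\sum_{r'\in\mathbb Z_n}\|\hat Y(r')\|^2\,k_p(r',\theta)\,k_{p_0}(r',\theta_0).$$
We have $\sum_\theta k_p(r',\theta)=1$, and (2) gives $k_p(r,\theta_p(r))=1-o(1)$. By (2), (19) and Markov's inequality, with probability $1-o(1)$,
$$\sum_{r'\ne r}\|\hat Y(r')\|^2\,k_{p_0}\big(r',\theta_{p_0}(r)\big)=o(1).$$
On this event, for every $p$, the value $\Phi_p(\theta,\theta_{p_0}(r))$ is at least $\mu-o(1)$ when $\theta=\theta_p(r)$, and is $o(1)$ otherwise.

To estimate $\Phi_p$, let $t$ be uniform in $\mathbb Z_n$. Let $u$ be the difference of two independent uniform integers in $[0,p)$, and define $u_0$ likewise for $p_0$. Then
$$\Phi_p(\theta,\theta_0)=\mathbb E\Big[Y(t)^HY(t+u\bar p+u_0\bar p_0)\,e(-u\theta/p-u_0\theta_0/p_0)\Big].$$
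By Hoeffding's inequality, $O(\log L_0+\log\log n)$ fresh pairs of delays per prime estimate this to within $\mu/10$. With probability $1-o(1)$ this holds for all primes, all listed $\theta$ and all $\theta_0$.

Keep the pairs $(\theta,\theta_0)$ whose estimate has real part at least $\mu/2$. Since $\sum\Phi_p=\mathbb E\|Y\|^2$, accurate estimates leave $O(1)$ pairs per prime. Abort if that bound is exceeded. For each label $\theta_0$ with exactly one kept residue for every prime, apply the Chinese remainder theorem. The label $\theta_{p_0}(r)$ yields $r$. □

We now prove Proposition 3(a). Put $R_0=R/(1+\gamma/2)$, fix $R_2\in(R_0,R)$, and choose $\delta$ as in Section 6.2. Then take $P=(\log n)^\zeta$ for a large constant $\zeta$, and draw $J=\lceil\log N/\log P\rceil$ independent pairs $(p,\tau)$. The primes are distinct with probability $1-o(1)$, and their product is at least $N$.

Apply Lemma 3 to each $Y_p$, and then Lemma 4 with $\mu=\eta R/2$. The failure probability is $O(J(P^{-c}+(\log n)^{-5}))+o(1)$. The number of delays is at most
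$$J\big(R_0^{-1}\log(2P)+O(\log\log n)\big)=\big(R_0^{-1}+O(1/\zeta)+o(1)\big)\log N.$$
Both bounds are as required when $\zeta$ is large.

For part (b), take $\zeta=10$ and apply Lemma 4 with $\mu=1/4$, using all of $\mathbb Z_p$ as each list.

In both parts, the kept pairs for one prime are a function of $O(\log\log n)$ symbols from a fixed alphabet. This function can be tabulated in time $(\log n)^{O(1)}$, as can the Chinese remainder coefficients. Decoding then consists of rounding, $J$ table lookups and $O(1)$ reconstructions, which take time $O(\log N)$. □

## 7. PROOFS OF THEOREM 2 AND PROPOSITION 1

For $\rho\in(0,1)$, let $\mathcal R(\rho)=\sup_\kappa(\kappa\rho-\log I_0(\kappa))$, so that $\Psi_+(C)=\mathcal R(\sqrt{1-C^{-2}})$. At the maximizing $\kappa$, the von Mises density $e^{\kappa\cos\xi}/I_0(\kappa)$ has $\mathbb E\,e^{\imath\xi}=\rho$ and relative entropy $\mathcal R(\rho)$ with respect to the uniform law. It is the unique minimizer of relative entropy among laws with this mean.

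### 7.1. Proof of Theorem 2

Let $N=n/k$. We may assume that $m=O(k\log N)$. Fix $\rho\in(0,1)$ and $c>0$ with $C^2(1-\rho^2)+\varepsilon<1-c$.

Independently draw a uniform $t_0\in[0,k)$, a uniform $g\in\mathbb Z_N$, and von Mises angles $\xi_0,\dots,\xi_{N-1}$ with $\mathbb E\,e^{\imath\xi_l}=\rho$. Define $x$ through its samples:
$$y(t_0+kl)=\sqrt k\;e^{\imath\xi_l}\,e(gl/N)\quad(0\le l<N),\qquad y(t)=0\ \text{ otherwise}.$$
Then $\|x\|=1$. Let $u_g$ be the signal obtained by setting every $\xi_l$ to zero. It is supported on the $k$ indices congruent to $g$ modulo $N$. For fixed $t_0$, the vectors $u_g$ are orthonormal.

Write $x=\rho u_g+v$. By the law of large numbers, $\mathrm{err}_k(x)^2\le\|v\|^2=1-\rho^2+o(1)$ with probability $1-o(1)$. So with probability at least $1-\varepsilon-o(1)$, the output satisfies $\|x-\hat x\|^2\le1-c$. This implies $\|\hat x\|\le2$ and $|\langle x,\hat x\rangle|\ge c/2$. Replace any output of norm greater than 2 by zero.

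We check that $\langle v,\hat x\rangle\to0$ in probability, working in the sampling domain. The part of $v$ at sampled positions has expected squared norm at most $m/n=o(1)$. Now condition on $g$, $t_0$, the scheme's randomness and the observations. The other part of $v$ then has independent centered entries, so its inner product with $\hat x$ has variance at most $4/N$.

Hence, with probability at least $1-\varepsilon-o(1)$, the index $g$ lies in the list $\{g':|\langle u_{g'},\hat x\rangle|\ge c/3\}$. By Bessel's inequality this list has at most $36/c^2$ elements.

Reveal $t_0$ and the scheme's randomness, which are independent of $g$. By Fano's inequality for lists, the observations carry at least $(1-\varepsilon-o(1))\log N$ nats about $g$. On the other hand, only positions congruent to $t_0$ modulo $k$ are informative, and their expected number is at most $m/k$. Each returns a known function of $g$ rotated by an independent angle $\xi_l$. Comparison with independent uniform phases bounds the information by $(m/k)\mathcal R(\rho)$.

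Letting $\rho^2$ decrease to $1-(1-\varepsilon)/C^2$ completes the proof. □

### 7.2. Proof of Proposition 1

(a) Put $\rho^2=1-C^{-2}$. The bound $I_0(\kappa)\le e^{\kappa^2/4}$ gives $\mathcal R(\rho)\ge\rho^2$. The Poisson kernel has mean $\rho$ and relative entropy $-\log(1-\rho^2)$, and it is not a von Mises density. Hence $\mathcal R(\rho)<2\log C$.

At the maximizing $\kappa$ we have $\mathcal R'(\rho)=\kappa$. Integration by parts gives $\rho/\kappa=\mathbb E\sin^2\xi\le1-\rho^2$. Therefore $\mathcal R(\rho)+\frac12\log(1-\rho^2)$, which equals $\Psi_+(C)-\log C$, is nondecreasing in $\rho$. It tends to $0$ as $\rho\to0$. As $\rho\to1$ it tends to $\frac12\log(2\pi/e)$, because $I_0(\kappa)\sim e^\kappa/\sqrt{2\pi\kappa}$ and $\rho=1-1/(2\kappa)+O(\kappa^{-2})$. These bounds prove the stated inequalities and both limits.

(b) Let $\mathbf A$ have independent standard complex Gaussian entries, and let $\hat x$ minimize $\|\mathbf A(x-\hat x)\|$ over $k$-sparse vectors. With probability $1-o(1)$,
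$$\|\mathbf A(x-\hat x)\|^2\le(1+o(1))\,m\,\mathrm{err}_k(x)^2.$$
The vector $x-\hat x$ lies in one of $\binom nk$ fixed subspaces of dimension at most $k+1$.

For a fixed unit vector $v$ and $t<1$, Chernoff's bound gives $\mathbb P(\|\mathbf Av\|^2\le tm)\le e^{-m(t-1-\log t)}$. Choose $t\in(C^{-2},1)$ with $t-1-\log t>2\log C-1$. A net of constant mesh on the unit spheres of all these subspaces has $\binom nke^{O(k)}$ points. With probability $1-o(1)$, the norm of $\mathbf A$ on every subspace is $O(\sqrt m)$.

A union bound over a fine enough net therefore gives $\|\mathbf Av\|^2\ge t'm\|v\|^2$ on all the subspaces, for a constant $t'>C^{-2}$. Taking $v=x-\hat x$ proves (3). □
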